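# ExactKV: The Price of Unbiased Key-Value Mean Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under local differential privacy (LDP), the mean of a key is a ratio of two private sums, and existing protocols estimate it without bias only in a limit. We ask whether the bias can be removed, and how small it can be made when it cannot. We consider pure $\epsilon$-LDP with $n\to\infty$ users, while the budget $\epsilon$, the number of keys $d$ and the key's frequency $f$ stay fixed. Bias is measured over all datasets in which the key occurs. The answer changes at an explicit budget $\epsilon^*(f)$, where $\epsilon^*(1)=2\ln\frac{1+\sqrt5}{2}$. Below it, every unbiased protocol has exponentially large variance, whatever its number of iterations, and we determine the exponent. Above it, one random broadcast makes all $d$ means exactly unbiased at no first-order cost in variance. For $f<1$, one-round protocols without shared randomness need a budget linear in $d$ to do the same. Finally, the least bias compatible with bounded variance at frequencies $f$ and above is $\exp(-(\frac14+o(1))f^3\epsilon^4n)$, where $o(1)$ vanishes as $n\to\infty$ and then $\epsilon\to0$.**

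## I. INTRODUCTION

Usage data often come as key-value pairs, and LDP lets a provider collect them without being trusted. The resulting estimates are frequently combined, as in the following examples.

- **Advertising panels.** The mean viewing time of an ad is estimated in many regional panels, and the results are averaged.
- **Long-running telemetry.** The mean session length of an app is estimated on a new cohort every day and summarized over a year.

Averaging reduces noise but leaves a systematic bias in place. Unbiasedness has therefore been a design goal since Ye et al. [1] introduced the problem. Their PrivKVM returns the current estimate to users who lack the key, and their virtual iterations extrapolate this process at the collector.

Neither device reaches the goal with finitely many users, and neither does dividing an unbiased sum by an unbiased count. This raises a question that, to our knowledge, has not been studied: *can any protocol estimate the mean of a key both accurately and exactly without bias, and if not, how close can it come?*

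We make three contributions.

- We find the budget $\epsilon^*(f)$ below which unbiasedness forces exponential variance, and we find the exponent (Theorems 5.1 and 5.2). The lower bound covers all interactive protocols and holds at every dataset containing the key. At $\epsilon=0.8$, one of the budgets tested in [1], it gives variance at least $1.48^n/(2n^2)$.
- Above $\epsilon^*(f)$, we remove the bias from any one-round scheme with bounded unbiased per-user reports, keeping the first-order variance of its ratio estimator (Theorem 5.1). This uses one broadcast. In one round without shared randomness, and for fixed $f<1$, the required budget is $\Theta(d)$ (Theorems 4.3 and 4.4).
- For small $\epsilon$, we determine the least bias compatible with bounded variance, including the constant $1/4$ in its exponent (Theorem 6.1). The constant comes from an extremal problem for analytic functions, which is solved on a lemniscate.

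**TABLE I. Solutions with mean square error $O(1/n)$ on keys of frequency at least $f$**

| Solution | Collector sends | Budget | Bias on any key that occurs |
|---|---|---|---|
| ExactKV | nothing | $\epsilon>d\,\epsilon^*(f)$ | $0$ |
| ExactKV⁺ | one broadcast | $\epsilon>\epsilon^*(f)$ | $0$ |
| NearKV | one broadcast | small $\epsilon$ | at most $\exp(-(\frac14+o(1))f^3\epsilon^4n)$ |

Section II discusses earlier work, and Section III sets up the problem. Sections IV to VI treat the rows of Table I, each with its lower bound. Section VII concludes.

## II. RELATED WORK

After PrivKV [1], Gu et al. [2] proposed PCKV, which divides two calibrated sums in one round and is asymptotically unbiased. Raab et al. [3] study the related problem of group means. We know of no lower bound on the bias of a key's mean that holds for all protocols.

Exact unbiasedness is better understood with a trusted curator. Kamath et al. [4] prove trade-offs among bias, accuracy and privacy. Closest to our question, Calmon et al. [5] debias functions of a Laplace-perturbed statistic and obtain an accurate unbiased mean with a private denominator. They build on the polynomial estimators of Hillebrand et al. [6]. An extension to several statistics [7] names the effect of debiasing on variance as a subject for further work. Our results show that the accurate unbiased mean of [5] has no local counterpart when $\epsilon<0.96$.

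Several of our tools are borrowed. Lemma 3.1 combines the optimality of randomized response for one-bit inputs, due to Kairouz et al. [8], with Bhattacharyya's variance bound [9]. Applying a correction rarely and reweighting it is standard in unbiased simulation [10]. Theorem 4.4 uses a per-coordinate information bound in the spirit of [11]. Shared randomness is already known to help in private testing [12].

Unbiased estimators that explode beyond a threshold go back to Good and Toulmin [13]. Polyanskiy et al. [14] use complex analysis for related trade-offs in population recovery. Section VI adapts the device of placing zeros at the first integers, familiar from small-error approximations of OR [15]. Our density of zeros is the half-line limit of the one Rakhmanov [16] found for discrete Chebyshev polynomials.

## III. PRELIMINARIES AND PROBLEM DEFINITION

### A. Local Differential Privacy

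A protocol may use shared randomness and may query users repeatedly, provided it halts almost surely. A user's message depends only on her data $x_i$, her coins and earlier messages. The probability of a transcript $z$ therefore has the form $\Pr[z\mid x]=\prod_i q_i(z\mid x_i)$. We write the proofs for countably many transcripts. They apply equally to densities of this form.

**Definition 1.** A protocol is $\epsilon$-LDP if $\Pr[z\mid x]\le e^\epsilon\Pr[z\mid x']$ whenever $x$ and $x'$ differ in one user's data.

### B. Randomized Response

Randomized response (RR) [17] reports a bit $u$ truthfully with probability $p=e^\epsilon/(1+e^\epsilon)$. From the report $b$, the collector forms $\tilde u=(b-1+p)/(2p-1)$. This has mean $u$ and variance
$$V=\frac{e^\epsilon}{(e^\epsilon-1)^2}.$$
The variance decreases in $\epsilon$, and $V\epsilon^2\to1$ as $\epsilon\to0$. A number $y\in[-1,1]$ is handled by rounding it randomly to $\pm1$ and applying RR, as in [1]. Calibration then gives a bounded unbiased estimate $\tilde y$.

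For $F:\{0,1\}^n\to\mathbb R$, let
$$\partial_SF(u)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(u\oplus S'),$$
where $u\oplus S'$ flips the bits in $S'$.

**Lemma 3.1:** Give each user two candidate inputs, and index the resulting datasets by $u\in\{0,1\}^n$.

(a) If an estimator from an $\epsilon$-LDP protocol has expectation function $F$, its variance at $u$ is at least $\sum_{S\ne\emptyset}V^{|S|}(\partial_SF(u))^2$.

(b) For any $F$, its multilinear extension evaluated at $(\tilde u_1,\dots,\tilde u_n)$ has mean $F(u)$ and second moment $\sum_SV^{|S|}(\partial_SF(u))^2$.

PROOF. See Appendix A. ∎

### C. Problem Definition

Each of $n$ users holds any subset of $d$ keys, with a value in $[-1,1]$ for each. Fix a key. Let $h_i$ indicate whether user $i$ holds it, and let $y_i$ be her value, or $0$ if she does not. As in [1], the target is
$$m=\frac1N\sum_iy_i,\qquad N=\sum_ih_i .$$
Datasets are fixed, and expectations are over the protocol's coins. The **bias** of $\hat m$ is the supremum of $|\mathbb E\hat m-m|$ over datasets with $N\ge1$. The estimator is **unbiased** if this is zero.

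A **base scheme** is an $\epsilon$-LDP randomizer that users apply independently. For each key, its output must yield estimates $\hat h_i,\hat y_i$ with means $h_i,y_i$, bounded by a constant $B\ge1$. The local perturbation protocol of [1] is an example after linear calibration. The ratio $\sum\hat y_i/\sum\hat h_i$ has first-order (delta-method) variance
$$\sigma^2(x)=N^{-2}\sum_i\operatorname{Var}(\hat y_i-m\hat h_i)=O(1/n).$$
An estimator **matches the base scheme at $f$** if its mean square error is $\sigma^2(x)+O(n^{-3/2})$, uniformly over datasets with $N\ge fn$.

Throughout, $f\in(0,1]$. Constants may depend on $\epsilon,f,d,B$, and "poly" denotes a factor $n^{O(1)}$. Define
$$\psi_f(s)=f\ln\big((1-s)^2+Vs^2\big)+(1-f)\ln(1+Vs^2),$$
$$\Lambda(f,\epsilon)=\max_{0\le s\le1}\psi_f(s),\qquad \epsilon^*(f)=\inf\{\epsilon:\Lambda(f,\epsilon)=0\}.$$
We have $\psi_f(0)=0$. For $s>0$, $\psi_f(s)$ strictly decreases in $f$ and in $\epsilon$. In particular, $\Lambda(f,\epsilon)>0$ when $\epsilon<\epsilon^*(f)$.

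Concavity of the logarithm gives $\psi_f(s)\le\ln(1+(V-f)s^2)$, so $\epsilon^*(f)$ is finite. For $f=1$ we have $\Lambda=\max(0,\ln V)$, and hence
$$\epsilon^*(f)\ge\epsilon^*(1)=2\ln\tfrac{1+\sqrt5}2\approx0.962 .$$

## IV. EXACTKV: A BASELINE APPROACH

### A. Why Clipped Estimators Fail

PrivKV clips its counts, so its output lies in $[-1,1]$. No such estimator is unbiased. If all values equal $1$, it would have to output $1$ almost surely. By Definition 1, it would then do so on every dataset.

### B. One Virtual Iteration per User: A Remedy

Consider a noiseless version of PrivKVM with one user per iteration, in random order. A holder overwrites the current estimate with her value, and a non-holder returns it unchanged. The final estimate is the value of a uniformly random holder. Averaging over orders gives
$$m=\int_0^1\sum_iy_i\prod_{j\ne i}(1-sh_j)\,ds .$$
This identity is linear in each user's data, so the collector can evaluate it on noisy reports. Define
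$$T[a,b]=\int_a^b\sum_i\hat y_i\prod_{j\ne i}(1-s\hat h_j)\,ds .$$
Since users are independent and $y_i=0$ for non-holders,
$$\mathbb E\,T[a,b]=m\big((1-a)^N-(1-b)^N\big).\tag{1}$$

We split the integral at $\tau=n^{-1/2}$. The first part is accurate at every budget.

**Lemma 4.1:** For every base scheme and every $f$, $T[0,\tau]$ matches the scheme at $f$.

PROOF. See Appendix B. ∎

The second part has a tiny mean, but its variance depends sharply on the budget.

**Lemma 4.2:** Let $\tilde h_j$ be calibrated RR reports with budget $\epsilon$. For each $i$ and $s\in[0,1]$,
$$\mathbb E\prod_{j\ne i}(1-s\tilde h_j)^2\le(1+1/V)\,e^{n\psi_{N/n}(s)}.$$
If $\epsilon>\epsilon^*(f)$ and $N\ge fn$, this is $e^{-\Omega(\sqrt n)}$, uniformly for $s\in[\tau,1]$.

PROOF. A holder contributes the factor $(1-s)^2+Vs^2$, and a non-holder contributes $1+Vs^2$. The omitted factor is at least $V/(1+V)$, which proves the inequality.

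If $\epsilon>\epsilon^*(f)$, strict monotonicity makes $\psi_f$ negative on $(0,1]$. Also $\psi_f(s)/s\to-2f$ as $s\to0$. Hence $\psi_{N/n}(s)\le\psi_f(s)\le-cs$ for some $c>0$. ∎

### C. ExactKV and Its Limitation

Suppose $\epsilon>d\,\epsilon^*(f)$, and choose $\epsilon_1\in(\epsilon^*(f),\epsilon/d)$. In ExactKV, each user reports, for every key, $h_i$ with budget $\epsilon_1$ and $y_i$ with budget $\epsilon/d-\epsilon_1$. These reports form a base scheme, and the collector outputs $T[0,1]$.

**Theorem 4.3:** If $\epsilon>d\,\epsilon^*(f)$, ExactKV is $\epsilon$-LDP, is unbiased for every key, and matches its base scheme at $f$.

PROOF. Privacy follows by composition, and unbiasedness follows from (1). Lemma 4.2 at budget $\epsilon_1$ and Minkowski's inequality give $\|T[\tau,1]\|_2=e^{-\Omega(\sqrt n)}$. Now apply Lemma 4.1. ∎

One might hope to save the factor $d$ by letting each user sample a key, as in [1]. The next theorem rules this out.

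**Theorem 4.4:** Let $f<1$ and $\epsilon\le(1-f)^2d/60$. Consider a one-round $\epsilon$-LDP protocol without shared randomness that is unbiased for every key. On some dataset in which every key has frequency at least $f$, some key's estimate has variance $e^{\Omega(n)}$.

PROOF. Let $a=\lceil fn\rceil$ users hold all keys with value $1$. Each of the other $b=n-a$ users holds each key independently with probability $1/2$, with value $0$. For these users, let $\chi_{ik}=\pm1$ record possession of key $k$. Let $Z_i$ be user $i$'s report, and put $v_i=\mathbb E[\chi_i\mid Z_i]\in\mathbb R^d$.

By LDP, the posterior of $\chi_i$ is at most $e^\epsilon$ times its prior. Hence
$$e^{|v_i|^2}\le\mathbb E\big[e^{\langle v_i,\chi_i\rangle}\mid Z_i\big]\le e^{\epsilon+|v_i|^2/2},$$
so $|v_i|^2\le2\epsilon$. Some key $k$ therefore has $\sum_i\mathbb Ev_{ik}^2\le2\epsilon b/d$. By the AM–GM inequality, $\prod_i\mathbb Ev_{ik}^2\le(2\epsilon/d)^b$.

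For this key, $m=a\int_0^1(1-s)^{a-1}\prod_i(1-sh_i)\,ds$, with the product over the $b$ random users. Unbiasedness and the independence of the pairs $(\chi_i,Z_i)$ give
$$2^{-b}\binom nb^{-1}=\Big|\mathbb E\,m\prod_i\chi_{ik}\Big|=\Big|\mathbb E\,\hat m\prod_iv_{ik}\Big|\le\|\hat m\|_2\,(2\epsilon/d)^{b/2}.$$
Thus $\mathbb E\hat m^2\ge\big(db^2/(8e^2\epsilon n^2)\big)^b$, which is exponential because $8e^2<60$. Since $|m|\le1$, some dataset in the support has variance at least $\mathbb E\hat m^2-1$. ∎

## V. EXACTKV⁺: A BROADCAST SOLUTION

### A. The Protocol

Above the threshold, the second part of the integral is so small that it can be measured rarely and then reweighted. On those rare occasions, all users devote their whole budget to the same key.

> **Algorithm 1** ExactKV⁺
>
> **Input:** the users' key-value pairs and a base scheme with budget $\epsilon$
>
> **Output:** an estimate for every key
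>
> **Procedure:**
> 1. The collector draws $M\in\{0,\dots,d\}$, with $\Pr[M=k]=1/(dn^2)$ for each $k\ge1$. It independently draws a uniform user $I$ and broadcasts $(M,I)$.
> 2. If $M=0$, users run the base scheme. The output for each key is $T[0,\tau]/(1-n^{-2})$.
> 3. If $M=k\ge1$, user $I$ reports $\tilde y_I$ and every other user reports $\tilde h_j$, all for key $k$ and with budget $\epsilon$. The output is $dn^2R$ for key $k$ and $0$ for the other keys, where
> $$R=n\,\tilde y_I\int_\tau^1\prod_{j\ne I}(1-s\tilde h_j)\,ds .$$

The algorithm does not need to know $f$.

### B. Privacy and Accuracy Analysis

**Theorem 5.1:** ExactKV⁺ is $\epsilon$-LDP and unbiased for every key. When $N\ge fn$, its variance is $O(n^4e^{n\Lambda(N/n,\epsilon)})$. If $\epsilon>\epsilon^*(f)$, it matches the base scheme at $f$.

PROOF. The broadcast is independent of the data, and each user then sends one $\epsilon$-LDP report. Whatever statistic $R$ is used in step 3, conditioning on $M$ and applying (1) and Lemma 4.1 gives
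$$\mathbb E\hat m=m\big(1-(1-\tau)^N\big)+\mathbb ER,\tag{2}$$
$$\mathbb E(\hat m-m)^2=\sigma^2(x)+O(n^{-3/2})+O(n^2\,\mathbb ER^2)\quad\text{for }N\ge fn.\tag{3}$$
Here $\mathbb ER=m(1-\tau)^N$, so $\hat m$ is unbiased. Lemma 4.2 gives $\mathbb ER^2=O(n^2e^{n\Lambda(N/n,\epsilon)})$ in general. Above the threshold, it gives $\mathbb ER^2=e^{-\Omega(\sqrt n)}$. ∎

### C. Optimality

No number of real or virtual iterations improves this exponent.

**Theorem 5.2:** Every unbiased estimator from an $\epsilon$-LDP protocol satisfies, at every dataset with $N\ge1$,
$$\operatorname{Var}\hat m\ge\frac{V}{(1+V)\,n^2}\,e^{n\Lambda(N/n,\epsilon)}.$$

PROOF. Say user 1 is a holder. Her alternative input changes her value by some $\Delta$ with $|\Delta|\ge1$. Every other user's alternative reverses her possession of the key. The key occurs in all $2^n$ resulting datasets, so Lemma 3.1(a) applies with $F=m$.

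Switching user 1 changes $m$ by $\Delta\int_0^1\prod_{j\ne1}(1-sh_j)\,ds$. Let $S\subseteq\{2,\dots,n\}$ have size $k$, and let $l$ be the number of holders outside $S\cup\{1\}$. For any $s\in[0,1]$,
$$|\partial_{S\cup\{1\}}F|\ge\int_0^1t^k(1-t)^l\,dt=\frac1{(k+l+1)\binom{k+l}k}\ge\frac{s^k(1-s)^l}n.\tag{4}$$
Squaring, multiplying by $V^{k+1}$ and summing over $S$ yields
$$\operatorname{Var}\hat m\ge\frac V{n^2}\big((1-s)^2+Vs^2\big)^{N-1}(1+Vs^2)^{n-N}.$$
Finally, use $(1-s)^2+Vs^2\le1+V$ and maximize over $s$. ∎

At small budgets, the obstruction remains even if unbiasedness is waived for rare keys.

**Corollary 5.3:** Fix a dataset with $N$ holders and an integer $1\le k<N$. Suppose that $\mathbb E\hat m=m$ on all datasets with between $N-k$ and $N+k$ holders. Then, at the fixed dataset,
$$\operatorname{Var}\hat m\ge\frac V{4N^2}\Big(\frac{Vk(n-1)}{4e^2N^2}\Big)^k.$$

PROOF. Keep only the sets $S$ of size $k$, whose differences involve only such datasets. There are at least $((n-1)/k)^k$ of these sets. For each, the integral in (4) is at least $k!/(2N)^{k+1}$, and $k!\ge(k/e)^k$. ∎

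For small $\epsilon$, unbiasedness on the frequencies within $30\epsilon^2f^2$ of $f$ thus already forces exponential variance at $f$.

## VI. NEARKV: AN OPTIMIZATION OF BIAS AT SMALL BUDGETS

Below the threshold, an accurate protocol must be biased. We now determine by how much.

**Theorem 6.1:** For every $\alpha\in(0,1)$ there is $\epsilon_0>0$ such that the following hold for each $\epsilon\le\epsilon_0$, each $f\in(0,1]$ and all sufficiently large $n$.

(a) If an $\epsilon$-LDP estimator has variance at most $1$ on all datasets with $N=\lceil fn\rceil$, its bias is at least $\exp(-(1+\alpha)f^3\epsilon^4n/4)$.

(b) For any fixed base scheme there is an $\epsilon$-LDP protocol, NearKV, that matches it at $f$ and has bias at most $\exp(-(1-\alpha)f^3\epsilon^4n/4)$ for every key.

### A. An Analytic Model

Think of an estimator with expectation $m(1-g(N))$, where $g(0)=1$. Small bias means that $g$ is small at the positive integers. The next lemma shows that bounded variance corresponds to Gaussian growth in the complex plane.

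For a real function $G$ on $\{1,\dots,n\}$, let $\|G\|_t^2=\sum_SV^{|S|}(\partial_SF(u))^2$. Here $F(u)=G(1+|u|)$ on $\{0,1\}^{n-1}$, and $u$ is any point with $1+|u|=t$.

**Lemma 6.2:** Let $\eta\in(0,1/4)$, and let $V$ and $n$ be sufficiently large in terms of $\eta$.

(a) If $\|G\|_t\le1$, the polynomial of degree less than $n$ interpolating $G$ satisfies
$$|G(z)|\le n^{3/2}e^{(1+\eta)|z-t|^2/(2Vn)}\quad\text{for }|z-t|\le2(n-1).$$

(b) Let $G$ be entire and real on $\mathbb R$. If $|G(z)|\le Ae^{(1-\eta)|z-t|^2/(2Vn)}$ for $|z-t|\le(1+\sqrt V)n$, then $\|G\|_t^2\le eA^2n^{3/2}$.

PROOF. See Appendix C. ∎

Put $\mu=\lceil fn\rceil$ and $K=\mu^2/(Vn)$. We use the coordinates
$$w=1-\frac z\mu,\qquad \xi(z)=z-\frac{z^2}{2\mu}=\frac\mu2(1-w^2),$$
in which $|z-\mu|^2/(2Vn)=K|w|^2/2$. The **lattice points** $\xi(0)<\xi(1)<\dots<\xi(\mu)=\mu/2$ have gaps $\xi(t)-\xi(t-1)=1-(2t-1)/(2\mu)$.

For the principal square root, $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$. This formula and $2|\zeta|\le1+|\zeta|^2$ give
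$$\operatorname{Re}\sqrt\zeta\le\operatorname{Re}\sqrt{\zeta+s}\le\operatorname{Re}\sqrt\zeta+\sqrt s\qquad(s\ge0),\tag{5}$$
$$\operatorname{Re}\sqrt{w^2-1}\le|w|^2/2,\quad\text{with equality when }|w^2-1|=1.\tag{6}$$
The protocol will use the inequality in (6). The lower bound will use its equality case, which is Bernoulli's lemniscate.

Both proofs rely on a version of the classical function $\cosh(K\sqrt{w^2-1})$ whose zeros fit the lattice. For $r\ge1$ and $t>0$, let
$$\rho(t)=\frac1\pi\int_0^{\min(r,t)}\frac{ds}{\sqrt{s(t-s)}},\qquad H(\xi)=2\int_0^r\frac{\operatorname{Re}\sqrt{s-\xi}}{\sqrt s}\,ds .$$
Then $0<\rho\le1$, with $\rho=1$ on $(0,r]$. Also $H\ge0$, with $H=0$ on $[r,\infty)$. By (5),
$$0\le H(\xi)-\sqrt{8r\mu}\,\operatorname{Re}\sqrt{w^2-1}\le2r.\tag{7}$$

**Lemma 6.3:** Let $\lambda\in[1,2]$, and define $x_j$ by $\lambda\int_0^{x_j}\rho=j$ for $j\ge1$. Choose real nodes $\xi_j\ge1/2$ with $|\xi_j-x_j|\le1$, and put $\Phi(\xi)=\prod_j(1-\xi/\xi_j)$. Then $\Phi$ is entire and
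$$\ln|\Phi(\xi)|\le\lambda(H(\xi)-2r)+O(\ln(n+|\xi|)).$$
The matching lower bound holds when $\xi$ is at distance at least $1/(2n)$ from all nodes. At a node that is this far from all other nodes, the same lower bound holds for $\ln|\Phi'(\xi)|$.

PROOF. See Appendix D. ∎

Below, $\eta$ is a small constant chosen in terms of $\alpha$, and $V$ is large in terms of $\eta$. We use the relations $K=\Theta(n)$, $K/\mu\le1/V$ and $K^2/\mu\sim f^3n/V^2$.

### B. The Lower Bound

PROOF OF THEOREM 6.1(a). Let $\beta$ be the bias.

*Step 1: Extracting a polynomial.* Let user 1 hold the key with value $0$ or $1$. Let $u\in\{0,1\}^{n-1}$ specify which other users hold it, all with value $0$. Let $F(u)$ be the increase in $\mathbb E\hat m$ when user 1 switches from $0$ to $1$. Then
$$\Big|F(u)-\frac1{1+|u|}\Big|\le2\beta .$$
Keeping the sets that contain user 1 in Lemma 3.1(a) gives $\sum_SV^{|S|}(\partial_SF(u))^2\le1/V\le1$ whenever $1+|u|=\mu$.

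By convexity, both properties survive averaging $F$ over permutations of the coordinates. We obtain a function $G$ with $|G(t)-1/t|\le2\beta$ and $\|G\|_\mu\le1$. Interpolate it and set $g(z)=1-zG(z)$. Then $g(0)=1$, and $|g(t)|\le2n\beta$ for $t=1,\dots,n$. By Lemma 6.2(a),
$$|g(z)|\le\mathrm{poly}\cdot e^{(1+\eta)K|w|^2/2}\qquad(|w|\le\sqrt2).\tag{8}$$

*Step 2: Choosing nodes.* Take $\lambda=1$, and define $r$ by $\sqrt{8r\mu}=(1+3\eta)K$. For large $V$,
$$2r=(1+3\eta)^2K^2/(4\mu)\le\eta K/2.$$
Round each $x_j<\mu/2$ down to a lattice point, and increase every other $x_j$ by $1$.

We have $x_1=1$ and $x_{j+1}-x_j\ge1$, while the lattice gaps lie in $[1/(2\mu),1)$. The nodes in the disc $|\xi|\le\mu/2$ are therefore distinct points $\xi(t_j)$ with $1\le t_j<\mu$. All nodes are at least $1/(2n)$ from one another and from the boundary circle.

*Step 3: Integrating over the lemniscate.* The inverse map $z(\xi)=\mu(1-\sqrt{1-2\xi/\mu})$ is analytic inside the disc and continuous on its closure. Put
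$$E(\xi)=e^{-2\eta K\xi/\mu}=e^{\eta K(w^2-1)}.$$
The residue theorem gives
$$1+\sum_{\xi_j<\mu/2}\frac{g(t_j)E(\xi_j)}{\xi_j\Phi'(\xi_j)}=\frac1{2\pi i}\oint_{|\xi|=\mu/2}\frac{g(z(\xi))E(\xi)}{\xi\,\Phi(\xi)}\,d\xi.\tag{9}$$

On the circle, $|w^2-1|=1$. Lemma 6.3, (6) and (7) therefore imply
$$1/|\Phi|\le\mathrm{poly}\cdot e^{2r-(1+3\eta)K|w|^2/2}.$$
Multiply this by (8) and by $|E|\le e^{\eta K(|w|^2-1)}$. The terms in $|w|^2$ cancel, so the right side of (9) has modulus at most $\mathrm{poly}\cdot e^{2r-\eta K}=o(1)$.

At the nodes, $E\le1$ and $1/|\Phi'|\le\mathrm{poly}\cdot e^{2r}$. Hence (9) forces $1/2\le\mathrm{poly}\cdot\beta e^{2r}$. Since $2r\sim(1+3\eta)^2f^3n/(4V^2)$ and $V\epsilon^2\to1$, the claim follows. ∎

### C. The NearKV Protocol

PROOF OF THEOREM 6.1(b).

*Step 1: A function that is small on $1,\dots,\mu$.* Take $\lambda=1+\eta$, and define $r$ by $\lambda\sqrt{8r\mu}=(1-3\eta)K$. For large $V$,
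$$2\lambda r=\frac{(1-3\eta)^2K^2}{4(1+\eta)\mu}\le\frac{\eta K}2,\qquad 1-\frac{2r}\mu\ge\frac1\lambda .$$
A lattice point $\xi(t)\le r$ has $t\le2r$, so the lattice gaps in $[0,r]$ are at least $1/\lambda$. In this range $x_j=j/\lambda$.

For each lattice point $\xi(t)\in(0,r]$, move the node with index $\lfloor\lambda\xi(t)\rfloor$ to $\xi(t)$. These indices are positive and distinct. Leave the other nodes at $x_j$, and define the entire function
$$\Psi(z)=\Phi(\xi(z))\,e^{\eta K(w^2-1)}.$$
Then $\Psi(0)=1$. For an integer $1\le t\le\mu$, either $\xi(t)$ is a node or $H(\xi(t))=0$. Hence $|\Psi(t)|\le\mathrm{poly}\cdot e^{-2\lambda r}$. For all $z$, Lemma 6.3 and (7) give
$$|\Psi(z)|\le(n+|z|)^{O(1)}\exp\Big((1-3\eta)K\operatorname{Re}\sqrt{w^2-1}+\eta K(\operatorname{Re}w^2-1)\Big).\tag{10}$$

*Step 2: Removing the growth beyond $\mu$.* By (10), $\Psi$ has Gaussian decay in every vertical strip. Integrating upward, define
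$$g_0(z)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=c}\frac{\Psi(\zeta)}{z-\zeta}\,d\zeta\qquad(c<\operatorname{Re}z).$$
The value does not depend on $c$, so $g_0$ is entire. It is real on $\mathbb R$.

If $\operatorname{Re}z>\mu$, take $c=\mu-1$. Otherwise move the line to $\mu+1$, which adds the residue term $\Psi(z)$. In both cases $|z-\zeta|\ge1$ on the final line.

On these two lines, (5) gives $\operatorname{Re}\sqrt{w^2-1}\le|\operatorname{Re}w|=1/\mu$. By (10), the integral of $|\Psi|$ along either line is at most $\mathrm{poly}\cdot e^{-\eta K}$. Thus, for every $z$,
$$\big|g_0(z)-\Psi(z)\mathbf 1[\operatorname{Re}z\le\mu]\big|\le\mathrm{poly}\cdot e^{-\eta K}.$$

In particular $g_0(0)\to1$. Set $g=g_0/g_0(0)$. Then $g(0)=1$ and
$$|g(t)|\le\mathrm{poly}\cdot e^{-2\lambda r}\qquad(t=1,\dots,n).\tag{11}$$
If $\operatorname{Re}z\le\mu\le t$, then $|z-\mu|\le|z-t|$. So (6) and (10) show that, for $\mu\le t\le n$ and $|z|=O(n)$,
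$$|g(z)|\le\mathrm{poly}\cdot e^{-\eta K}e^{(1-\eta)|z-t|^2/(2Vn)}.\tag{12}$$

*Step 3: The protocol.* The function $G(z)=((1-\tau)^z-g(z))/z$ is entire. NearKV is Algorithm 1 with
$$R=n\,\tilde y_I\,\widetilde G,$$
where $\widetilde G$ is the multilinear extension of $u\mapsto G(1+|u|)$, evaluated at $(\tilde h_j)_{j\ne I}$. The users' reports are unchanged, so NearKV is $\epsilon$-LDP.

We have $\mathbb ER=mN\,G(N)$, so (2) gives $\mathbb E\hat m=m(1-g(N))$. The bias bound follows from (11).

It remains to bound $\mathbb ER^2$. For $\mu\le t\le n$,
$$|(1-\tau)^z|\le e^{-\tau t+2\tau|z-t|}\le e^{-f\sqrt n+4V}e^{|z-t|^2/(4Vn)}.$$
Together with (12), this verifies the hypothesis of Lemma 6.2(b) for $|z|\ge1$, with $A=e^{-\Omega(\sqrt n)}$. The maximum principle extends it to $|z|<1$ at the cost of a constant factor.

When $N\ge fn$, we have $1+\sum_{j\ne I}h_j\ge\mu$ for every $I$. Lemmas 3.1(b) and 6.2(b) then give $\mathbb ER^2=e^{-\Omega(\sqrt n)}$. By (3), NearKV matches the base scheme at $f$. ∎

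## VII. CONCLUSION

Whether the mean of a key can be estimated accurately and without bias depends on the privacy budget, and further iterations do not change the answer. Above $\epsilon^*(f)$, one broadcast removes the bias at no first-order cost. Below it, removing the bias costs variance $e^{n\Lambda(f,\epsilon)}$ up to polynomial factors. At small budgets, the best accurate protocols have a bias that decays exponentially in $n$, at a rate asymptotic to $f^3\epsilon^4/4$.

Our upper bounds are asymptotic in $n$. We have not evaluated them experimentally or optimized the collector's computation in NearKV. The exact bias exponent at intermediate budgets remains open, as does the best constant in the $\Theta(d)$ threshold without shared randomness.

## APPENDIX

### A. Proof of Lemma 3.1

For (b), expand the multilinear extension around $u$. The coefficient of $\prod_{i\in S}(\tilde u_i-u_i)$ is $\pm\partial_SF(u)$. These products are orthogonal and have second moments $V^{|S|}$.

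For (a), we follow the reduction in [8]. For a transcript $z$ of positive probability, define $a_i$ by
$$q_i(z\mid0)=p\,a_i(z,0)+(1-p)a_i(z,1),\qquad q_i(z\mid1)=(1-p)a_i(z,0)+p\,a_i(z,1).$$
LDP makes both solutions nonnegative. With $A(z\mid b)=\prod_ia_i(z,b_i)$,
$$\Pr[z\mid u]=\sum_b\Pr[\mathrm{RR}(u)=b]\,A(z\mid b).$$
The RR matrix is stochastic and invertible, so summing over $z$ shows that $\sum_zA(z\mid b)=1$ for every $b$. The transcript can therefore be generated from RR reports.

Conditioning the estimator on these reports preserves its expectations and does not increase its variance. By invertibility, only one function of the reports has expectation function $F$, namely the one in (b). ∎

### B. Proof of Lemma 4.1

Put $P(s)=\prod_j(1-s\hat h_j)$, $\hat N=\sum_j\hat h_j$ and $W=\sum_i(\hat y_i-m\hat h_i)$. Then $\mathbb EW=0$ and $\mathbb EW^2=N^2\sigma^2(x)$. Both $\|W\|_4$ and $\|\hat N-N\|_4$ are $O(\sqrt n)$.

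For large $n$ and $s\le\tau$, we have $0<P(s)\le e^{-s\hat N}$. Hoeffding's lemma gives
$$\|P(s)\|_8\le e^{-sN+4s^2B^2n}\le e^{-sN/2}.$$
So $J=\int_0^\tau P(s)\,ds$ and $J_1=\int_0^\tau sP(s)\,ds$ satisfy $\|J\|_8=O(1/n)$ and $\|J_1\|_8=O(1/n^2)$.

Using $(1-s\hat h_i)^{-1}=1+O(s)$ in the definition of $T$ and in $-P'(s)$, we obtain
$$T[0,\tau]=J\sum_i\hat y_i+O(nJ_1),\qquad 1-P(\tau)=\hat NJ+O(nJ_1).$$
The second identity says $NJ-1=-(\hat N-N)J-P(\tau)+O(nJ_1)$. Hölder's inequality then gives $\|J-1/N\|_4=O(n^{-3/2})$.

The two identities also give $T[0,\tau]-m=WJ-mP(\tau)+O(nJ_1)$. Hence $\|T[0,\tau]-m-W/N\|_2=O(1/n)$, which proves the lemma. ∎

### C. Proof of Lemma 6.2

Write $\nu=n-1$, and let $\Delta$ be the forward difference. Then
$$\|G\|_t^2=\sum_{i,j}\binom{t-1}i\binom{n-t}jV^{i+j}\big(\Delta^{i+j}G(t-i)\big)^2.$$

(a) For each $k\le\nu$, choose $i_k+j_k=k$ to maximize the product of binomial coefficients. Successive ratios of binomial coefficients decrease, so the maximizers can be chosen greedily, making the intervals $[t-i_k,t+j_k]$ nested. By Vandermonde's identity, the maximum is at least $\binom\nu k/n$. Therefore
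$$|\Delta^kG(t-i_k)|^2\le nV^{-k}\binom\nu k^{-1}\le n\,k!\,(V\nu)^{-k}e^{k^2/\nu}.$$
The last step uses $-\int_0^x\ln(1-s)\,ds\le x^2$ for $x\in[0,1]$.

Let $D=|z-t|\le2\nu$, and apply Newton's interpolation formula along the nested intervals. Its $k$th term has modulus at most $|\Delta^kG(t-i_k)|(D+k)^k/k!$. Since $(D+k)e^{k/(2\nu)}\le D+4k$, this is at most
$$\sqrt{n\,y^{2k}/k!},\qquad y=(D+4k)/\sqrt{V\nu}.$$

Fix $\theta>1$ with $\theta^2<1+\eta$. We have
$$\frac{y^{2k}}{k!}\le\theta^{-k}e^{\theta y^2},\qquad y^2\le\frac{\theta D^2}{V\nu}+\frac{16\theta k}{(\theta-1)V}.$$
For $V\ge16\theta^2/((\theta-1)\ln\theta)$, each term is thus at most $\sqrt n\,e^{\theta^2D^2/(2V\nu)}$. Summing the $n$ terms proves (a).

(b) For $k\ge1$, each $k$th difference in $\|G\|_t^2$ equals $G^{(k)}$ at a real point within $k$ of $t$. Apply Cauchy's estimate there with radius $\sqrt{Vnk}$. The circle stays within $\sqrt{Vnk}\,(1+V^{-1/2})$ of $t$.

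If $(1-\eta)(1+V^{-1/2})^2\le1$, the difference is therefore at most $A\,k!\,(e/(Vnk))^{k/2}$ in modulus. There are at most $n^k/k!$ sets of size $k$, and together they contribute at most $A^2k!(e/k)^k\le eA^2\sqrt k$. The empty set contributes at most $A^2$. Summing over $k<n$ proves (b). ∎

### D. Proof of Lemma 6.3

The product converges because $x_j$ grows quadratically in $j$. The standard integral $\int_0^\infty\ln|1+\zeta/v|\,v^{-1/2}dv=2\pi\operatorname{Re}\sqrt\zeta$ gives
$$\int_s^\infty\frac{\ln|1-\xi/t|}{\sqrt{t-s}}\,dt=2\pi\big(\operatorname{Re}\sqrt{s-\xi}-\sqrt s\big).$$
Integrating against $ds/(\pi\sqrt s)$ over $(0,r)$ yields
$$\int_0^\infty\ln|1-\xi/t|\,\rho(t)\,dt=H(\xi)-2r .$$

Let $\delta=1/(2n)$ and
$$\varphi(t)=\ln\frac{\max(|t-\xi|,\delta)}{\max(t,\delta)}.$$
Since $\rho\le1$, replacing $\ln|1-\xi/t|$ by $\varphi$ changes the integral by $O(1)$.

The function $\varphi$ tends to $0$ at infinity and has total variation $O(\ln(n+|\xi|))$. Indeed, on $[0,2|\xi|+1]$ it is a difference of two functions of that size, each with at most two monotone pieces. Beyond this interval, $|\varphi'(t)|\le2|\xi|/t^2$.

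The number of nodes in $[0,t]$ differs from $\lambda\int_0^t\rho$ by $O(1)$. Integration by parts therefore gives
$$\sum_j\varphi(\xi_j)=\lambda(H(\xi)-2r)+O(\ln(n+|\xi|)).$$
The left side is always at least $\ln|\Phi(\xi)|$, with equality when all nodes are at least $\delta$ from $\xi$. If $\xi$ is a node at distance at least $\delta$ from the others, the left side equals $\ln(\delta|\Phi'(\xi)|)$. All three claims follow. ∎
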